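# Rigidity of coordinate-free schemes for merging Lipschitz pseudocontractive mappings in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** A convex combination merges finitely many strict pseudocontractions with a common fixed point into one mapping that has exactly their common fixed points. We ask whether any finite computation does the same for $N$ pseudocontractions with Lipschitz constant $L>1$. We work in an infinite-dimensional separable Hilbert space $H$, with coordinate-free schemes acting on $H^m$. These may use any finite number of evaluations, and their coefficients may be arbitrary functions of inner products. We prove that if such a scheme always returns a Lipschitz pseudocontraction, then on the diagonal of $H^m$, for all families with Lipschitz constants below $L$, it is a linear combination with constant coefficients. It follows that such a scheme can merge $N$ mappings if and only if $m\ge N$, and that no such merging scheme always returns a strict pseudocontraction. In contrast, a procedure that uses a fixed dense sequence in $H$ merges the family into a nonexpansive mapping of $H$ with finitely many evaluations at each point.

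*Keywords:* Pseudocontractive mapping; Common fixed point; Minimal lifting; Monotone operator

## 1. Introduction

Throughout, $H$ is an infinite-dimensional separable real Hilbert space, and $F(T)$ is the fixed point set of a mapping $T$.

**Definition 1.1** ([1]). A mapping $T$ is a *pseudocontraction* if $A=I-T$ is monotone. It is a *strict pseudocontraction* if, for some $k\in[0,1)$ and all $x,y$,
$$\langle Ax-Ay,x-y\rangle\ge \tfrac{1-k}{2}\|Ax-Ay\|^2. \tag{1.1}$$

Nonexpansive mappings satisfy (1.1) with $k=0$, and (1.1) implies that $T$ is Lipschitz. For strict pseudocontractions, a finite family can always be replaced by one mapping.

**Theorem 1.1** ([2]). *Let $T_1,\dots,T_N$ be strict pseudocontractions of a closed convex set into itself with a common fixed point, and let $\lambda_i>0$ sum to one. Then $\sum_i\lambda_iT_i$ is a strict pseudocontraction with fixed point set $\bigcap_iF(T_i)$.*

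Cegielski [3] gives further results on convex combinations and compositions of such mappings.

For one Lipschitz pseudocontraction, Yao, Liou and Marino [4] proved strong convergence of a version of the shrinking projection method of [5]. Tang, Peng and Liu [6] treated a finite family by visiting its members cyclically, with an Ishikawa step at each visit. Averaging is not available in their setting. Indeed, let $J$ be a linear isometry of $H$ with $J^*=-J$. The pseudocontractions $I\pm\varepsilon J$ fix only the origin, but their average is the identity. The resolvents $(2I-T_i)^{-1}$ can be averaged, but evaluating a resolvent means solving an equation.

This raises the following question. *Can the family in [6] be replaced by one Lipschitz pseudocontraction that is computed from finitely many values of the $T_i$?*

To make the question precise, fix integers $N,m\ge1$ and a number $L>1$. Call $T=(T_1,\dots,T_N)$ *admissible* if the $T_i:H\to H$ are $L$-Lipschitz pseudocontractions and $F:=\bigcap_iF(T_i)\ne\emptyset$. Call it *strictly admissible* if, in addition, all the Lipschitz constants are less than $L$. We write $A_i=I-T_i$.

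**Definition 1.2.** An *$m$-point scheme* receives $z=(z_1,\dots,z_m)\in H^m$ and puts $x=z_m$ and $w_r=z_r-z_m$ for $1\le r<m$. It computes successively
$$y_j=x+\sum_{r}b_{jr}w_r+\sum_{l<j}g_{jl}a_l,\qquad a_j=A_{i_j}y_j,\qquad j=1,2,\dots \tag{1.2}$$
When it stops, it returns a point $S_Tz\in H^m$, each component of which is $x$ plus a linear combination of the $w_r$ and $a_j$. The indices $i_j$, all coefficients and the decision to stop are arbitrary functions of the Gram matrix of the $w_r$ and the $a_l$ computed so far. The scheme must stop for every admissible $T$ and every $z$.

Such schemes are coordinate-free: they commute with the isometries of $H$. The number of evaluations need not be bounded, and the coefficients need not be continuous or measurable. Examples are Mann, Ishikawa and extragradient steps, terminating line searches, and any finite number of steps of the method of [6] on $C=H$, started at $x$.

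We give $H^m$ any fixed inner product $\sum_{r,s}q_{rs}\langle z_r,z'_s\rangle$ with $Q=(q_{rs})$ symmetric and positive definite. A scheme *merges* if, for every admissible $T$, the mapping $S_T$ is a Lipschitz pseudocontraction and
$$F(S_T)=\{(p,\dots,p):p\in F\}.$$

The closest earlier results that we know are of two kinds. Gorbunov, Loizou and Gidel [7] showed that the extragradient operator of a Lipschitz monotone mapping need not be cocoercive, although for small steps it is cocoercive when the mapping is affine. They also obtained negative results for the optimistic gradient method. These results concern individual formulas.

The second kind counts the copies of $H$ that a splitting method needs. Ryu [8] introduced this question for zeros of sums of monotone operators. Malitsky and Tam [9] showed that $N$ resolvents require $N-1$ copies, and Morin, Banert and Giselsson [10] included forward steps. These lower bounds assume constant coefficients and one evaluation of each operator.

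In this paper we prove a rigidity theorem for all schemes of Definition 1.2 that always return Lipschitz pseudocontractions (Theorem 3.1). For $m=1$ and strictly admissible families, the only possible outputs are $I-\sum_i\pi_i(I-T_i)$ with constants $\pi_i\ge0$. We deduce that merging needs exactly $N$ copies of $H$ (Theorem 3.2). We also deduce that no number of copies allows a merging scheme to return only strict pseudocontractions, even when $N=1$ (Theorem 3.3). Theorem 3.4 shows that both obstructions disappear if the procedure need not be coordinate-free.

## 2. Preliminaries

We use the following notation.

(i) $\lambda=\frac13\sqrt{L^2-1}$, so that $1+4\lambda^2<L^2$.

(ii) The *run* of $T$ at $(x,w)$ is the list of triples $(i_j,y_j,a_j)$ in (1.2). We delete repeated pairs $(i_j,y_j)$, which preserves the form of (1.2).

(iii) $D$ is the invertible $m\times m$ matrix with $z=D(x,w)$, and
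$$M_T=D^{\mathsf T}Q\,(I-S_T)\,D.$$

The components $M_T^0,\dots,M_T^{m-1}$ of $M_T(x,w)$ are linear combinations of the $w_r$ and $a_j$, with coefficients determined by their Gram matrix. The mapping $S_T$ is a Lipschitz pseudocontraction exactly when $M_T$ is Lipschitz and monotone for the usual inner product of $H^m$. We always use the usual inner product for $M_T$. Diagonal points $z$ correspond to $w=0$.

We shall use the fact that monotonicity and Lipschitz bounds are local properties on $H$, as one sees by subdividing segments.

**Lemma 2.1.** *Let $(i_j,y_j,a_j)$ be the run of $T$ at $(x,w)$. Let $R$ be a linear isometry into $H$, defined on a subspace containing all $w_r$ and $a_j$. If $x'\in H$ and an admissible family $T'$ satisfy*
$$A'_{i_j}\big(x'+R(y_j-x)\big)=Ra_j\quad\text{for all } j,$$
*then $M_{T'}(x',Rw)=RM_T(x,w)$, where $R$ acts on each component.*

**Proof.** By induction, the two computations see the same Gram matrices and make the same choices. □

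In particular, we may translate a family so that $0\in F$.

**Lemma 2.2.** *If $M_T$ is Lipschitz for every admissible $T$, then one Lipschitz constant $\Lambda$ serves for all admissible $T$.*

**Proof.** Suppose not. Then there are admissible families $T^{(n)}$ fixing $0$, and pairs of points at which the difference quotient of $M_{T^{(n)}}$ exceeds $n$. Let $V_n$ be a finite-dimensional subspace containing the components of the $n$th pair and all vectors of its two runs. Choose linear isometries $R_n:V_n\to H$ with mutually orthogonal ranges, and put
$$A_i=\sum_nR_nP_{V_n}A_i^{(n)}R_n^*.$$
The series converges because $\|A_i^{(n)}y\|\le(1+L)\|y\|$.

Each $I-A_i$ is an orthogonal sum of $L$-Lipschitz pseudocontractions fixing $0$, one of which is the identity on the complement of the ranges. The family $T=(I-A_i)_i$ is therefore admissible. By Lemma 2.1, $M_T$ has a difference quotient exceeding $n$ for every $n$, a contradiction. □

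Finite data that satisfy the monotonicity and Lipschitz inequalities pairwise need not come from a Lipschitz monotone mapping [11, Proposition 3]. We therefore need an explicit way to modify a mapping. It uses a logarithmic cut-off of the kind familiar from John's work on rotation and strain [12].

**Lemma 2.3.** *Let $0<L_1<L$ and $\mu,\rho>0$. There is $\rho'>0$ with the following property. Let $A,B:H\to H$ be monotone, let $I-A$ and $I-B$ be $L_1$-Lipschitz, and let $Ay=By$. Suppose that $A$ and $B$ are $\mu$-strongly monotone on the open ball of radius $\rho$ about $y$. Then there is a monotone $A'$ such that $I-A'$ is $L$-Lipschitz, $A'u=Bu$ for $\|u-y\|\le\rho'$, and $A'u=Au$ for $\|u-y\|\ge\rho/2$.*

**Proof.** Choose $\delta>0$ with $2L_1\delta\le\min\{\mu,L-L_1\}$. Put $\chi(y)=1$ and
$$\chi(u)=\min\Big\{1,\ \delta\log^+\frac{\rho}{2\|u-y\|}\Big\},\qquad A'=A+\chi\cdot(B-A),\qquad \rho'=\tfrac{\rho}{2}e^{-1/\delta}.$$
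For $\|u'-y\|\le\|u-y\|<\rho$ we have
$$A'u-A'u'=(1-\chi(u))(Au-Au')+\chi(u)(Bu-Bu')+(\chi(u)-\chi(u'))(Bu'-Au').$$
The last term vanishes if $u'=y$. Otherwise,
$$|\chi(u)-\chi(u')|\le\delta\,\frac{\|u-u'\|}{\|u'-y\|},\qquad \|Bu'-Au'\|\le2L_1\|u'-y\|,$$
so its norm is at most $2L_1\delta\|u-u'\|$. Both required inequalities thus hold on the ball of radius $\rho$. They hold on $H$ by locality. □

By locality, Lemma 2.3 can be applied simultaneously on finitely many disjoint balls. The next lemma is a form of Minty's argument [13].

**Lemma 2.4.** *Let $M$ be a continuous monotone mapping of a Hilbert space into itself, and put $\varphi(t)=M(z+te)$. If $\langle\varphi(t),e\rangle$ is constant on $\mathbb R$, then $\varphi$ is affine.*

**Proof.** Let $t=(t_1+t_2)/2$, and put $y=z+te+\sigma\xi$, where $\sigma>0$ and $\xi$ is arbitrary. Averaging the monotonicity inequalities between $y$ and the two points $z+t_1e$, $z+t_2e$ gives
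$$\big\langle\tfrac12(\varphi(t_1)+\varphi(t_2))-My,\ \xi\big\rangle\le0.$$
Letting $\sigma\to0$ yields $\varphi(t)=\frac12(\varphi(t_1)+\varphi(t_2))$, and $\varphi$ is continuous. □

Suppose that $T$ is strictly admissible and $0\in F$. We call a run of $T$ *generic* if

- the vectors $w_r$ and $a_j$ are linearly independent;
- each $y_j$ is nonzero, and $A_{i_j}$ is strongly monotone on a neighbourhood of $y_j$.

We produce generic runs by a resisting oracle argument in the sense of [14].

**Lemma 2.5.** *Let $T$ be strictly admissible with $0\in F$, and let $x_0\in H$ and $\delta>0$. There are a strictly admissible family $T'$ fixing $0$ and a point $(x,w)$ within distance $\delta$ of $(x_0,0)$ such that*

(i) *$T_i'x_0=T_ix_0$ for all $i$, and $M_{T'}(x_0,0)=M_T(x_0,0)$;*

(ii) *the run of $T'$ at $(x,w)$ is generic.*

**Proof.** Let $K$ be the convex hull of $0$, $x_0$ and the points $y_j$ of the run of $T$ at $(x_0,0)$. Let $V_0$ be the span of $K$. All our modifications will vanish on $K$, which gives (i).

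For $y\notin K$, put $p=P_Ky$. When $t$ is large, the closed ball with centre $p-t(y-p)$ and squared radius $t^2\|y-p\|^2+(\operatorname{diam}K)^2$ contains $K$ but not $y$. By separability, $K$ is the intersection of a sequence of closed balls $B_n$. Put
$$G=\sum_{n\ge1}2^{-n}(I-P_{B_n}).$$
This mapping is monotone, $1$-Lipschitz and zero on $K$. The projection onto a ball is a strict contraction near each point outside the ball, so $G$ is strongly monotone near each point outside $K$. Replace every $A_i$ by $A_i+\varepsilon G$, with $\varepsilon>0$ so small that the family has a Lipschitz constant $L_0<L$.

Choose $(x,w)$ within distance $\delta$ of $(x_0,0)$ such that $x,w_1,\dots,w_{m-1}$ are linearly independent modulo $V_0$. We run the scheme at $(x,w)$ and modify the family as it proceeds, maintaining the following properties:

- $x$, the $w_r$ and the answers $a_l$ are linearly independent modulo $V_0$;
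- each $A_i$ is monotone, and is strongly monotone near every point outside $V_0$.

Suppose that the scheme requests a new pair $(i_j,y_j)$. By (1.2) and the first property, $y_j\notin V_0$. Choose $\rho_j\in(0,1)$ so that the ball of radius $2\rho_j$ about $y_j$ misses $V_0$ and all earlier evaluation points of $A_{i_j}$. We also require $A_{i_j}$ to be $\mu_j$-strongly monotone on this ball, for some $\mu_j>0$.

Let $e_j$ be a unit vector orthogonal to $V_0$, $x$, the $w_r$, the earlier answers and the current value $A_{i_j}y_j$. Add to $A_{i_j}$ the mapping
$$u\mapsto\varepsilon_j\max\{0,\rho_j-\|u-y_j\|\}\,e_j,\qquad 0<\varepsilon_j<\min\{\mu_j,\,2^{-j-1}(L-L_0)\},$$
and answer with the new value at $y_j$. Both properties persist, and earlier answers are unchanged.

If the computation never stopped, the modified families would converge uniformly to an admissible family that gives all the same answers. The scheme would not stop on that family, contrary to Definition 1.2. So the computation stops, and the final family satisfies (ii). □

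## 3. Main results

**Theorem 3.1.** *Suppose that an $m$-point scheme returns a Lipschitz pseudocontraction $S_T$ for every admissible $T$. Then there is a constant $m\times N$ matrix $\Pi$ such that*
$$S_T(x,\dots,x)=\Big(x-\sum_{i=1}^N\Pi_{ri}\,(x-T_ix)\Big)_{r=1}^m \tag{3.1}$$
*for every strictly admissible $T$ and every $x\in H$.*

**Proof.** Let $\Lambda$ be given by Lemma 2.2. We may assume that $0\in F$. It suffices to find constants $\pi_{si}$ with $M_T^s(x,0)=\sum_i\pi_{si}A_ix$.

*Step 1. We compare a generic run with a rotated copy of itself.* Consider a generic run at $(x,w)$. Let $V$ be the span of its vectors $w_r$ and $a_j$, and write
$$M_T^s(x,w)=\sum_r\kappa_{sr}w_r+\sum_jc_{sj}a_j,\qquad 0\le s<m.$$
For vectors $v,\omega_r,u_j\in V^\perp$, put
$$\eta_j=v+\sum_rb_{jr}\omega_r+\sum_{l<j}g_{jl}u_l,\qquad \zeta_s=\sum_r\kappa_{sr}\omega_r+\sum_jc_{sj}u_j.$$
We claim that the conditions
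$$\langle u_j,\eta_j\rangle\ge0,\qquad \|u_j\|\le\lambda\|\eta_j\|\qquad\text{for all } j \tag{3.2}$$
imply
$$\langle\zeta_0,v\rangle+\sum_{r\ge1}\langle\zeta_r,\omega_r\rangle\ge0 \tag{3.3}$$
and
$$\sum_s\|\zeta_s\|^2\le\Lambda^2\Big(\|v\|^2+\sum_r\|\omega_r\|^2\Big). \tag{3.4}$$

We may assume that every $\langle u_j,\eta_j\rangle$ is positive. To see this, take a unit vector $e\in V^\perp$ orthogonal to $v$ and to all $\omega_r$ and $u_j$. Replace $v$ by $v+\varepsilon e$ and each $u_j$ by $u_j+\varepsilon^2e$. This adds $\varepsilon(1+O(\varepsilon))e$ to $\eta_j$. For small $\varepsilon>0$, (3.2) then holds with positive inner products, and (3.3) and (3.4) pass to the limit $\varepsilon\to0$.

By linear independence, there is a linear map $U:V\to V^\perp$ with $Uw_r=\omega_r$ and $Ua_j=u_j$. The operator $\Omega=UP_V-(UP_V)^*$ is skew-adjoint and equals $U$ on $V$. Hence $R_t=e^{t\Omega}$ is unitary. Put $y_j(t)=x+tv+R_t(y_j-x)$. Then
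$$d_j:=y_j(t)-y_j=t\eta_j+O(t^2),\qquad f_j:=R_ta_j-a_j=tu_j+O(t^2).$$
For all small $t>0$, the numbers $\nu_j=\langle f_j,d_j\rangle/\|d_j\|^2$ are bounded below by a positive constant, and $\|f_j\|\le2\lambda\|d_j\|$. Set $f_j'=f_j-\nu_jd_j$ and
$$\Gamma_ju=\nu_ju+\frac{\langle u,d_j\rangle f'_j-\langle u,f'_j\rangle d_j}{\|d_j\|^2}.$$
The operator $\Gamma_j$ is the sum of $\nu_jI$ and a skew-adjoint operator. It satisfies $\Gamma_jd_j=f_j$ and $\|\Gamma_j\|=\|f_j\|/\|d_j\|$. Therefore $\|I-\Gamma_j\|^2\le1+4\lambda^2<L^2$.

Apply Lemma 2.3 to $A_{i_j}$ and $B_ju=a_j+\Gamma_j(u-y_j)$, on small balls about the points $y_j$. We choose these balls to miss $0$, and to be disjoint when they belong to the same operator. The radius $\rho'$ does not depend on $t$. For small $t$ we thus obtain an admissible family $T'$ with
$$A'_{i_j}y_j=a_j,\qquad A'_{i_j}y_j(t)=R_ta_j\qquad\text{for all } j.$$
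By Lemma 2.1,
$$M_{T'}(x,w)=M_T(x,w),\qquad M_{T'}(x+tv,R_tw)=R_tM_T(x,w).$$
The two values differ by $t(\zeta_s)_s+O(t^2)$, and the two arguments differ by $t(v,\omega)+O(t^2)$. Since $M_{T'}$ is monotone and $\Lambda$-Lipschitz, letting $t\to0$ gives (3.3) and (3.4).

*Step 2. Nested evaluations have coefficient zero in a generic run.* Write $c_j=c_{0j}$. Take any linearly independent vectors $u_j,\omega_r\in V^\perp$ and any numbers $\sigma_j\ge0$. We can choose $v\in V^\perp$ with $\langle v,\omega_r\rangle=0$ and $\langle u_j,\eta_j\rangle=\sigma_j$ for all $r$ and $j$. Adding to $v$ a long vector in $V^\perp$ orthogonal to all $u_j$ and $\omega_r$ preserves these equations and ensures (3.2). Now (3.3) reads
$$\sum_jc_j\sigma_j-\sum_{l<j}c_jg_{jl}\langle u_j,u_l\rangle+\sum_{j,\,r\ge1}(c_{rj}-c_jb_{jr})\langle u_j,\omega_r\rangle+\sum_{r,r'\ge1}\kappa_{rr'}\langle\omega_r,\omega_{r'}\rangle\ge0. \tag{3.5}$$
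Letting $\sigma_j\to\infty$ shows that $c_j\ge0$.

Next take all $\sigma_j=0$. By continuity, (3.5) also holds for linearly dependent vectors, and in particular for scalar multiples of one unit vector. It then says that a real quadratic form in the variables $u_j,\omega_r$ is nonnegative. This form has no term $u_j^2$, because $y_j$ is chosen before $a_j$ is known. Hence it has no term involving $u_j$ at all, that is,
$$c_jg_{jl}=0,\qquad c_{rj}=c_jb_{jr}.$$
Put $\beta_j=(\beta_{js})_{s=0}^{m-1}=(1,b_{j1},\dots,b_{j,m-1})$. We have proved that
$$M_T^s(x,w)=\sum_{j:\,c_j>0}c_j\beta_{js}\,A_{i_j}\Big(x+\sum_rb_{jr}w_r\Big)+\sum_r\kappa_{sr}w_r. \tag{3.6}$$

To bound the coefficients, let $e,e'\in V^\perp$ be orthonormal, and put $u_j=0$ whenever $c_j=0$. First take $v=e$, all $\omega_r=0$, and $u_j=\lambda e'$ when $c_j>0$. Then (3.2) holds, and (3.4) gives $\lambda\sum_jc_j\le\Lambda$.

Next fix $r$. Take $v=0$, $\omega_r=e$, the other $\omega_{r'}=0$, and $u_j=\lambda b_{jr}e'$ when $c_j>0$. Again (3.2) holds, and (3.4) gives $\lambda\sum_jc_jb_{jr}^2\le\Lambda$ and $|\kappa_{sr}|\le\Lambda$ for every $s$. Thus
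$$\sum_jc_j|\beta_j|^2\le m\Lambda/\lambda,\qquad |\kappa_{sr}|\le\Lambda. \tag{3.7}$$

*Step 3. For every strictly admissible $T$, every $x_0\in H$ and every $s$,*
$$M_T^s(x_0,0)\in W:=\operatorname{span}\{A_1x_0,\dots,A_Nx_0\}. \tag{3.8}$$
Given $\delta>0$, take $T'$ and $(x,w)$ from Lemma 2.5. The operators $A_i'$ are $(1+L)$-Lipschitz and agree with $A_i$ at $x_0$. By the Cauchy–Schwarz inequality,
$$\Big\|A'_{i_j}\Big(x+\sum_rb_{jr}w_r\Big)-A_{i_j}x_0\Big\|\le(1+L)|\beta_j|\,\delta.$$
Applying (3.6) and (3.7) to $T'$, we get
$$\operatorname{dist}\big(M_{T'}^s(x,w),W\big)\le\Big(\frac{1+L}{\lambda}+1\Big)m\Lambda\delta.$$
Moreover, $M_T(x_0,0)=M_{T'}(x_0,0)$ lies within $\Lambda\delta$ of $M_{T'}(x,w)$. Letting $\delta\to0$ proves (3.8).

*Step 4. The coefficients can be chosen independently of $T$ and $x$.* Fix a linear isometry $R:H\to H$ whose range has codimension $2N$. Write the orthogonal complement of its range as an orthogonal sum of planes $E_1,\dots,E_N$. Let $J_i$ be $\lambda$ times a rotation through a right angle on $E_i$, and zero on $E_i^\perp$. Fix $u=\sum_ie_i$, where $e_i\in E_i$ are unit vectors.

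The vectors $J_iu$ are linearly independent. By (3.8), there are unique numbers $\pi_{si}$ with
$$M^s_{(I-J_i)_i}(u,0)=\sum_i\pi_{si}J_iu.$$

Now let $T$ be any strictly admissible family fixing $0$, and let $x\in H$. The operators
$$\widehat A_i=RA_iR^*+J_i$$
define a strictly admissible family. Write $\widehat M$ for the corresponding mapping. Lemma 2.1 gives
$$\widehat M(Rx,0)=RM_T(x,0),\qquad \widehat M^s(u,0)=\sum_i\pi_{si}J_iu.$$

Put $\varphi(t)=\widehat M(Rx+tu,0)$ and $\psi(t)=\widehat M(tu,0)$. By (3.8), each component of $\varphi(t)$ is a linear combination of the vectors $RA_ix+tJ_iu$, all of which are orthogonal to $u$. Lemma 2.4, with $e=(u,0)$, shows that $\varphi$ is affine. The case $x=0$ shows that $\psi$ is affine, and $\psi(0)=0$ by (3.8).

Since $\|\varphi(t)-\psi(t)\|\le\Lambda\|x\|$ for all $t$, these two affine functions have the same slope. Hence $\varphi(1)=\varphi(0)+\psi(1)$. By (3.8) once more, there are numbers $\pi'_{si}$ such that
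$$\sum_i\pi'_{si}(RA_ix+J_iu)=RM_T^s(x,0)+\sum_i\pi_{si}J_iu.$$
Comparing components in $E_i$ gives $\pi'_{si}=\pi_{si}$. Comparing components in the range of $R$ then gives $M_T^s(x,0)=\sum_i\pi_{si}A_ix$. This proves (3.1) with $\Pi=(D^{\mathsf T}Q)^{-1}(\pi_{si})$. □

**Corollary 3.1.** *If a one-point scheme returns a Lipschitz pseudocontraction for every admissible $T$, then there are constants $\pi_i\ge0$ such that*
$$S_T=I-\sum_i\pi_i(I-T_i)$$
*for every strictly admissible $T$.*

**Proof.** Only the signs remain to be checked. Take $T_i=\frac12I$ and let the other mappings be the identity. Then $I-S_T=\frac12\pi_iI$ must be monotone. □

**Remark 3.1.** Consider the Ishikawa mapping $(1-\alpha)I+\alpha T((1-\beta)I+\beta T)$ used in [6], with $\alpha,\beta\in(0,1)$. For $T=I-\lambda J$, its displacement at $x$ is
$$\alpha(1+\beta)\lambda Jx+\alpha\beta\lambda^2x,$$
which is not a multiple of $Jx$ when $x\ne0$. So, for every $L>1$, it fails to be a pseudocontraction for some admissible $T$.

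We can now answer the question of Section 1.

**Theorem 3.2.** *Let $L>1$. A merging $m$-point scheme for $N$ mappings exists if and only if $m\ge N$. More precisely:*

(i) *If $m<N$ and a scheme always returns Lipschitz pseudocontractions, then there is an admissible linear family with $F=\{0\}$ for which $S_T$ fixes every diagonal point.*

(ii) *If $m=N$ and $Q=I$, then the scheme*
$$S_Tz=\big(\tfrac12T_rz_r+\tfrac12\bar z\big)_{r=1}^N,\qquad \bar z=\frac1N\sum_rz_r,$$
*merges, and $S_T$ is $L$-Lipschitz.*

**Proof.** (i) The matrix $\Pi$ has a nonzero kernel. Choose $\gamma\in\ker\Pi$ with $0<\max_i|\gamma_i|\le\lambda$, and put $T_i=I-\gamma_iJ$. This family is strictly admissible and $F=\{0\}$. By (3.1), $S_T$ fixes every diagonal point.

(ii) This is a product space construction in the manner of Pierra [15]. The mapping $S_T$ is the average of $(T_rz_r)_r$ and the orthogonal projection onto the diagonal, so it is an $L$-Lipschitz pseudocontraction. It fixes $(p,\dots,p)$ for each $p\in F$.

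Conversely, if $S_Tz=z$, then $A_rz_r+z_r-\bar z=0$ for all $r$. Pairing with $z_r-p$, where $p\in F$, and summing gives
$$\sum_r\langle A_rz_r,z_r-p\rangle+\sum_r\|z_r-\bar z\|^2=0.$$
Every term is nonnegative. Hence $z_r=\bar z$ and $A_r\bar z=0$ for all $r$. For $m>N$, repeat one of the mappings. □

Thus the common fixed point problem of [6] reduces to the one-mapping problem of [4] in $H^N$, but no scheme gives such a reduction in $H^m$ with $m<N$. A reduction to nonexpansive mappings is impossible for every $m$.

**Theorem 3.3.** *Let $N,m\ge1$ and $L>1$. Suppose that an $m$-point scheme returns a strict pseudocontraction for every admissible $T$, with a constant $k$ that may depend on $T$. Then $S_T$ fixes every diagonal point for every strictly admissible $T$. In particular, the scheme does not merge.*

**Proof.** Strict pseudocontractions are Lipschitz, so Theorem 3.1 applies. Fix $i$, take $T_i=I-\lambda J$, and let the other mappings be the identity. For $z=(x,\dots,x)$ with $x\neq0$, the components of $z-S_Tz$ are $\lambda\Pi_{ri}Jx$, and these are orthogonal to $x$.

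Since $S_T0=0$, inequality (1.1) for the pair $z,0$ forces $z=S_Tz$. Hence $\Pi_{ri}=0$ for all $r$. As $i$ was arbitrary, $\Pi=0$. □

The next result shows that it is the coordinate-free requirement, and not finiteness alone, that causes these obstructions. The construction is a shrinking projection method in $H\times\mathbb R$ that terminates.

**Theorem 3.4.** *Fix a dense sequence in $H$. There is a procedure that assigns to every finite family of continuous pseudocontractions $T_i:H\to H$ with $F\neq\emptyset$ a nonexpansive mapping $S:H\to H$ with $F(S)=F$. It computes $Sx$ from the values of the $T_i$ at $x$ and at finitely many points of the sequence.*

**Proof.** Enumerate as $(i_k,y_k)$, $k\ge1$, all pairs consisting of an index and a point of the sequence. Put
$$h_k(u)=\frac{\langle A_{i_k}y_k,\,u-y_k\rangle}{k\,(1+\|A_{i_k}y_k\|)(1+\|y_k\|)}.$$
Each $h_k$ is affine and $1$-Lipschitz, and $|h_k(u)|\le(1+\|u\|)/k$.

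We have $F=\{u:h_k(u)\le0\text{ for all }k\}$. One inclusion follows from monotonicity. For the other, density and continuity give $\langle A_iy,u-y\rangle\le0$ for all $y$. Taking $y=u-sA_iu$ and letting $s\downarrow0$ gives $A_iu=0$.

Define
$$C_n=\{(u,t)\in H\times[0,\infty):\ h_k(u)\le t\text{ for }k\le n\},\qquad C_\infty=\bigcap_nC_n,$$
and put $(Sx,\tau(x))=P_{C_\infty}(x,0)$. Then $S$ is nonexpansive and fixes each point of $F$.

Let $x\notin F$ and write $(u,\tau)=(Sx,\tau(x))$. If $\tau=0$, then $u\in F$, so $u\ne x$. The point $\big(\frac12(u+x),\frac12\|x-u\|\big)$ then lies in $C_\infty$ and is closer to $(x,0)$ than $(u,0)$ is. This is impossible, so $\tau>0$. For $p\in F$, the projection inequality gives
$$\langle x-u,p-u\rangle+\tau^2\le0,$$
so $u\ne x$. Hence $F(S)=F$.

To compute $Sx$, first evaluate all $T_ix$, and return $x$ if $x\in F$. Otherwise compute $(u_n,t_n)=P_{C_n}(x,0)$ for $n=1,2,\dots$ Projections onto a decreasing sequence of closed convex sets converge strongly to the projection onto their nonempty intersection. Thus $(u_n,t_n)\to(u,\tau)$. As $\tau>0$, we eventually have
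$$t_n\ge(1+\|u_n\|)/n.$$
At the first such $n$, all constraints with $k>n$ hold automatically. Therefore $(u_n,t_n)\in C_\infty$ and $u_n=Sx$. □

**Remark 3.2.** Two other hypotheses cannot simply be dropped.

(i) Some regularity of $S_T$ is needed in Theorem 3.2. For $m=2$ and any $N$, put
$$M_T(x,w)=\Big(\sum_iA_ix,\ \xi\Big),$$
where $\xi=w/\|w\|$ if $w\ne0$. If $w=0$, let $\xi=A_ix/\|A_ix\|$ for the first $i$ with $A_ix\neq0$, and let $\xi=0$ if there is no such $i$. Since $\xi$ is always a subgradient of the norm at $w$, this discontinuous mapping is monotone. Its zero set is $F\times\{0\}$. We have not determined whether continuity can replace the Lipschitz condition in Theorem 3.1.

(ii) It matters that the inequality for $S_T$ is required for all pairs of points. Let $0<\gamma<1/(1+L)$. By Korpelevich's estimate [16], the mappings $G_i=I-\gamma A_i(I-\gamma A_i)$ satisfy
$$\|G_ix-p\|^2\le\|x-p\|^2-\gamma^2\big(1-\gamma^2(1+L)^2\big)\|A_ix\|^2,\qquad p\in F.$$
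Their average is a one-point scheme that returns a *quasi*-nonexpansive mapping with fixed point set $F$.

Finally, we state the result for common zeros of monotone operators, the second problem considered in [6]. Schemes are defined by (1.2) as before.

**Theorem 3.5.** *Let $\ell>0$. Suppose that an $m$-point scheme stops at every point, and returns a mapping $S$ with $I-S$ Lipschitz and monotone, for every family of $N$ monotone $\ell$-Lipschitz operators $A_i:H\to H$ with a common zero. Then there is a constant matrix $\Pi$ such that*
$$(I-S)(x,\dots,x)=\Big(\sum_i\Pi_{ri}A_ix\Big)_{r=1}^m$$
*for every such family with Lipschitz constants less than $\ell$. If $I-S$ vanishes at $(x,\dots,x)$ only when $x$ is a common zero, for every family, then $m\ge N$. If $I-S$ is cocoercive for every family, then $\Pi=0$.*

**Proof.** Fix $L>1$ and put $\theta=\ell/(1+L)$. For admissible $T$, the operators $\theta(I-T_i)$ are monotone and $\ell$-Lipschitz. Applying the given scheme to them yields a scheme in the sense of Definition 1.2.

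A monotone operator $A$ satisfies
$$\operatorname{Lip}(I-A/\theta)^2\le1+\operatorname{Lip}(A)^2/\theta^2.$$
Theorem 3.1 therefore gives the stated formula whenever all the Lipschitz constants are less than $\ell\sqrt{(L-1)/(L+1)}$. The matrix is determined by the families that consist of one small multiple of $J$ and $N-1$ zero operators, so it does not depend on $L$. Letting $L\to\infty$ proves the formula. The last two assertions follow from Theorems 3.2(i) and 3.3. □
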